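# Minimax risk for densities with many small, equally spaced jumps

Claude

*Autonomous unpublished manuscript*

Hall, McKay and Turlach (1996) studied wavelet estimators of a density obtained by shifting a smooth function up or down by $\eta$ at $m-1$ equally spaced points. We determine what arbitrary estimators can achieve in this model, when $\eta$ is below a fixed constant and the smooth part ranges over a sufficiently large ball. The contribution of the jumps to the minimax risk changes from polynomial to exponential as $\lambda=n\eta^2/m$ passes 1. For jumps of fixed size, the rate for a function with $r$ derivatives survives up to order $n/\log n$ jumps, against $n^{1/(2r+1)}/\log n$ for the wavelet estimator. When $\lambda\to\infty$, $\eta\lambda\to0$, $m\eta$ tends to 0 or $\infty$, and errors in the directions of the jumps dominate the risk, we find the exact minimax constant. It is determined by the ground state energy of a free-fermion chain. In that regime, under every asymptotically least favorable prior, the directions of the jumps converge to the discrete sine process on the set where the density is near its upper bound. We also show how the gain disappears as the jump sizes become unequal.

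## 1. Introduction

A curve estimator can absorb a few discontinuities without loss of accuracy, but not arbitrarily many. Hall, McKay and Turlach (1996), henceforth HMT, quantified this for thresholded wavelet estimators. Their target density is a function with $r$ derivatives, plus a step function that moves up or down by $\eta$ at each multiple of $1/m$. For fixed $\eta$ and sample size $n$, they found that mean integrated squared error (MISE) keeps the order $n^{-2r/(2r+1)}$ just when $m=O(n^{1/(2r+1)}/\log n)$. They also gave conditions for consistency, which require $m\eta$ to be smaller than $n$ by a power of $\log n$.

Those results concern one estimator. Here we ask which of the limits belong to the problem itself. The step function in the model is a nearest-neighbor walk on a lattice, and the ratio $\lambda=n\eta^2/m$ measures how well one position of the walk can be read from the data. When $\lambda$ is large the walk can be decoded, even though the unknown smooth function displaces the lattice. The cost of the jumps then comes from rare decoding errors.

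Our conclusions are as follows. Suppose that $\eta$ is below a fixed constant, that the densities lie between $\beta^{-1}$ and $\beta$, and that the class of smooth parts is large enough [condition (2.1)]. For $\lambda\le1$ the jumps contribute order $\min\{1,(m\eta/n)^{2/3}\}$ to the minimax MISE. For $\lambda\ge1$ they contribute order $\eta^2\lambda^{-1/2}e^{-\lambda/(2\beta)}$, up to a factor $e^{O(\eta\lambda)}$. Uniformly consistent estimation is possible if and only if $m\eta=o(n)$. If $\lambda\to\infty$, $\eta\lambda\to0$, $m\eta\to\infty$ and the exponential term dominates, the minimax MISE is asymptotic to
$$\frac{2\eta^2}{\beta+1}\,\bar\Phi\{(\lambda/\beta)^{1/2}\},$$
where $\bar\Phi$ is the standard normal upper tail. In this case we also identify the local limit of all asymptotically least favorable priors.

The constant arises from an eigenvalue problem. The walks most easily confused differ at one position, so that one is obtained from the other by interchanging an upward step and an adjacent downward step. To first order, Bayes risk is the quadratic form of this adjacency relation, evaluated at the square root of the prior. The adjacency matrix is, up to sign, the Hamiltonian of the XX spin chain, which Lieb, Schultz and Mattis (1961) diagonalized by free fermions. Its principal eigenvector supplies both the prior for our lower bound and the weights for our estimator.

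Wavelet density estimation by thresholding was developed by Donoho, Johnstone, Kerkyacharian and Picard (1996), and Hall and Patil (1995) treated a fixed number of jumps. Later results for block thresholding [Cai (1999)] allow the number of jumps to grow more slowly than $n^{1/(2r+1)}$. In minimax theory for step functions with free heights, each piece costs at least order $n^{-1}$; see Gao, Han and Zhang (2020). Exponentially small risks for lattice parameters go back to Hammersley (1950). Behr, Holmes and Munk (2018) exploit a finite alphabet in change-point regression, and Gao (2017) finds a polynomial-to-exponential transition in ranking, with the exponent determined to first order.

The closest precedent for our constant is Theorem 2 of Alvarado, Brännström, Agrell and Koch (2014). It gives the square-root form of the Bayes risk for a fixed prior on finitely many real points in Gaussian noise. Squared principal eigenfunctions also occur as least favorable priors for a bounded normal mean [Bickel (1981)]. The present problem requires the worst prior in a growing dimension, with an unknown smooth function present. We know of no earlier solution, and of no earlier appearance of the sine process as a least favorable prior.

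## 2. Methodology and theoretical results

### 2.1. Model for the density

Fix an integer $r\ge1$ and constants $\alpha\ge\beta>1$ and $M>0$. Let $\mathscr G$ be the set of functions $g$ on $[0,1]$ such that $\alpha^{-1}\le g\le\alpha$ and $g^{(r-1)}$ has Lipschitz constant at most $M$. This set is convex and is compact in the uniform norm, and its members share a Lipschitz constant. Let $w_0$ be the supremum of the measure of $\{g=\beta\}$ over probability densities $g\in\mathscr G$ with $\beta^{-1}\le g\le\beta$. We assume throughout that
$$w_0>0,\tag{2.1}$$
which is so whenever $M$ is large enough.

Call $I_l=((l-1)/m,l/m]$ the $l$th *cell*. For $0\le\tau\le\frac12$, let $\mathscr F$ be the class of densities $f$ on $(0,1]$ such that $\beta^{-1}\le f\le\beta$ and
$$f=g+\eta k_l+u_l\quad\text{on }I_l,\qquad 1\le l\le m.$$
Here $g\in\mathscr G$, the $k_l$ are integers with $s_l\equiv k_{l+1}-k_l=\pm1$, and the real numbers $u_l$ satisfy $u_1=0$ and $|u_{l+1}-u_l|\le\tau\eta$. We also regard $k$ and $u$ as step functions.

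When $\tau=0$, $\mathscr F$ is the union over $g\in\mathscr G$ of the classes of HMT, except that $g^{(r)}$ need not be continuous. A positive $\tau$ permits jump sizes between $(1-\tau)\eta$ and $(1+\tau)\eta$. The parameters $m,\eta,\tau$ may depend on $n$. For independent data $X_1,\dots,X_n$ with density $f$, put
$$R=\inf_{\hat f}\sup_{f\in\mathscr F}E\int(\hat f-f)^2,$$
$$\lambda=n\eta^2/m,\qquad z=(\lambda/\beta)^{1/2},\qquad Q=\bar\Phi(z),\qquad p=n^{1/(2r+1)}+m\min\{1,(\tau^2\lambda)^{1/3}\}.$$

### 2.2. Graph of sign sequences

Let $L\ge2$ be even. Starting from the left, group the cells into disjoint *blocks* of $L+1$ cells, leaving at most $L$ cells over. The steps of $k$ inside a block $B$ form a sequence $s^B\in S\equiv\{-1,1\}^L$. A cell is *interior* if it belongs to a block and is not at either end of it.

Two elements of $S$ are *neighbors* if they differ by an interchange of two adjacent, unequal signs. Such an interchange alters $k$ by $\pm2$ at one interior cell and nowhere else. Write $A$ for the adjacency matrix of this graph. Its connected components are the level sets of $\sum s_i$. Step 1 of the proof shows that the largest eigenvalue is
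$$\rho_L=\frac1{\sin\{\pi/(2L+2)\}}-1=\frac{2L}\pi+O(1),\tag{2.2}$$
and that it is attained on the component $S_0$ where $\sum s_i=0$. Taking a unit Perron vector on each component gives a strictly positive function $\chi_L$ on $S$ with $A\chi_L\le\rho_L\chi_L$, and with equality on $S_0$.

### 2.3. Estimation

The *projection estimator on $j$ bins* is $\sum_\phi\{n^{-1}\sum_i\phi(X_i)\}\phi$. Here $\phi$ runs through an orthonormal basis of the functions that are polynomials of degree less than $r$ on each of $j$ equal subintervals. Estimators of this kind suffice unless $m>p$ and $\lambda$ is large.

In the remaining case we use the following rule, which depends on $L$ and on a strictly positive function $\chi$ on $S$. We describe it for data from a Poisson process with intensity $nf$; Step 4 converts it to a fixed sample size.

Let $\tilde f$ be the projection estimator on the $m$ cells. Group the cells into *windows* of $J=(L+1)\lceil m/p\rceil$ cells, the last window absorbing the remainder. On each window $W$, choose $(\hat P,\hat k)$ to minimize
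$$\int_W(\tilde f/\eta-\hat P-\hat k)^2$$
over polynomials $\hat P$ of degree less than $r$ and integer sequences with $\hat k_l\equiv l\pmod2$. A minimum exists, since the criterion is coercive apart from the shifts $(\hat P+2j,\hat k-2j)$. These shifts will not affect the estimator. Let $Z_l$ be the mean of $\tilde f/\eta-\hat P$ on $I_l$. Then $\hat k_l$ is a nearest integer to $Z_l$ of the required parity.

Suppose that cell $l$ is interior and $|Z_l-\hat k_l|>\frac45$. Consider the two integers $j\equiv l\pmod2$ on either side of $Z_l$. Let $s(j)$ be the sequence of steps of $\hat k$ in the block after $\hat k_l$ has been replaced by $j$. Give $j$ the weight
$$\chi\{s(j)\}^2\exp\{-z^2(Z_l-j)^2/2\},$$
with $\chi=0$ outside $S$, and let $\tilde k_l$ be the weighted mean of the two integers. If both weights vanish, and for all other cells, put $\tilde k_l=\hat k_l$. The estimator is $\hat f=\eta(\hat P+\tilde k)$.

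### 2.4. Main theorem

The exact results require that, as $n\to\infty$,
$$\lambda\to\infty,\qquad\eta\lambda\to0,\qquad p/n=o(\eta^2Q),\qquad\text{and either }m\eta\to\infty\text{ or }m\eta\to0.\tag{2.3}$$
Put $w=1/(\beta+1)$ if $m\eta\to\infty$, and $w=w_0$ if $m\eta\to0$. Define $\mathscr H(f)=\{x:f(x)>\beta-\lambda^{-1/2}\}$. The symbol $\asymp$ indicates a ratio bounded away from 0 and $\infty$, and $\sim$ a ratio tending to 1.

**THEOREM.** *Assume* (2.1). *There are positive constants $\eta_0$, $C$ and $n_0$, depending only on $r,\alpha,\beta,M$ and satisfying $C\eta_0\le1/(4\beta)$, such that the following bounds hold uniformly in $n\ge n_0$, $m\ge1$, $0<\eta\le\eta_0$ and $0\le\tau\le\frac12$. If $\lambda\le1$, then*
$$R\asymp\min\{1,\ n^{-2r/(2r+1)}+(m\eta/n)^{2/3}\}.\tag{2.4}$$
*If $\lambda\ge1$, then*
$$C^{-1}\big(p/n+\eta^2Qe^{-C\eta\lambda}\big)\le R\le C\big(p/n+\eta^2Qe^{C\eta\lambda}\big).\tag{2.5}$$
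*Under* (2.3),
$$R\sim2w\eta^2Q.\tag{2.6}$$
*A single estimator, which does not use $m$, $\eta$ or $\tau$, attains the upper bounds in* (2.4)–(2.6).

*Suppose finally that* (2.3) *holds and that $f$ is drawn from a prior on $\mathscr F$ whose Bayes risk is asymptotic to $R$. Let $x$ be uniform on $(0,1]$ and independent of $f$, and let $l$ be the index of its cell. Then $P\{x\in\mathscr H(f)\}\to w$ and, for every finite set $\mathscr K$ of integers,*
$$P\{s_{l+i}=1\text{ for all }i\in\mathscr K\mid x\in\mathscr H(f)\}\to\det\left[\frac{\sin\{\pi(i-j)/2\}}{\pi(i-j)}\right]_{i,j\in\mathscr K},\tag{2.7}$$
*where the diagonal entries equal $\frac12$.*

The proof is in Section 3. In the remarks below, $\eta\le\eta_0$.

REMARK 2.1 (Number of jumps compatible with the smooth rate). Let $\tau=0$ and $\eta\log n=O(1)$. Then (2.4) and (2.5) give the exact order of $R$ for every $m$, because the exponential terms matter only when $\lambda=O(\log n)$. Put $\Gamma=n^{2r/(2r+1)}\eta^2$. If $\Gamma\to\infty$, then $R=O(n^{-2r/(2r+1)})$ if and only if
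$$n\eta^2/m\ge2\beta\log\Gamma-\beta\log\log\Gamma-O(1).$$
If $\Gamma$ is bounded, the necessary and sufficient condition is $m\eta=O(n^{(1-r)/(2r+1)})$. If instead $\eta$ is fixed, the theorem shows that the largest admissible $m$ is of size $n/\log n$. This exceeds the wavelet limit by a factor of size $n^{2r/(2r+1)}$.

REMARK 2.2 (Consistency). We have $R\to0$ if and only if $m\eta/n\to0$. For $\lambda\le1$ this follows from (2.4). For $\lambda\ge1$, (2.5) gives $R=O(n^{-2r/(2r+1)}+m/n)$, and $m/n\le(m\eta/n)^{2/3}$. Conversely, if $\lambda\ge1$ and $m\eta/n=\eta^3/\lambda$ stays away from 0, then so does the lower bound in (2.5). Thus the logarithmic factor in the consistency condition of HMT can be removed, and no more.

REMARK 2.3 (Unequal jump sizes). HMT take the jumps to be equal for convenience, noting that this hardly affects their estimator. It does affect the minimax risk. For fixed $\tau>0$ and $\lambda\ge1$, (2.5) gives $R\asymp n^{-2r/(2r+1)}+m/n$. The wavelet limit on the number of jumps of fixed size can then be improved by just the factor $\log n$. The term $p/n$ describes the passage between equal and unequal sizes.

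REMARK 2.4 (Least favorable jumps). The limit in (2.7) defines the discrete sine process of density $\frac12$; see Borodin, Okounkov and Olshanski (2000). Under it, consecutive jumps have opposite directions with probability $\frac12+2\pi^{-2}$, or about 0.70. Hence neither independent directions nor strict alternation is least favorable.

REMARK 2.5 [Scope of condition (2.3)]. The condition holds, for example, if $\tau=0$, $\eta=n^{-\gamma}$ with $0<\gamma<r/(2r+1)$, and $\lambda\to\infty$ with $\lambda\le c\log n$ for some $c<4\beta\{r/(2r+1)-\gamma\}$. We do not determine the constant outside (2.3), and we do not treat unequally spaced jumps.

## 3. Proof of the theorem

Positive constants $c,C$ may change from line to line. Except in Step 7, they may depend on $L$ and $\chi$, which are held fixed as $n\to\infty$. Only $L=2$ and $\chi=\chi_2$ are used for (2.5), so $\eta_0$ can be chosen once and for all.

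**STEP 1. Spectrum of $A$.** We recall the calculation of Lieb, Schultz and Mattis (1961). Identify $s\in S$ with $e_{i_1}\wedge\dots\wedge e_{i_d}$ in the exterior algebra of $\mathbb R^L$, where $i_1<\dots<i_d$ are the positions of its positive signs. Let $b(v)^*$ be exterior multiplication by $v$, and $b(v)$ its adjoint. These operators have norm $|v|$ and satisfy
$$b(v)b(v')+b(v')b(v)=0,\qquad b(v)b(v')^*+b(v')^*b(v)=\langle v,v'\rangle.\tag{3.1}$$
Put $b_i=b(e_i)$. An interchange moves one index to a vacant adjacent position without disturbing the order of the indices. Hence $A=\sum_{i<L}(b_i^*b_{i+1}+b_{i+1}^*b_i)$.

The adjacency matrix of the path on $L$ vertices has orthonormal eigenvectors and eigenvalues
$$v_j(i)=\Big(\frac2{L+1}\Big)^{1/2}\sin\frac{\pi ij}{L+1},\qquad\mu_j=2\cos\frac{\pi j}{L+1}.$$
Therefore
$$A=\sum_{j=1}^L\mu_j\,b(v_j)^*b(v_j).\tag{3.2}$$
Wedge products of distinct $v_j$ form an eigenbasis of $A$, with eigenvalues the corresponding sums of the $\mu_j$. The largest sum is $\sum_{j\le L/2}\mu_j$, which equals (2.2). Its eigenvector $\Omega=v_1\wedge\dots\wedge v_{L/2}$ is supported on $S_0$.

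**STEP 2. Polynomial lower bounds.** We use Assouad's lemma [Tsybakov (2009), Chapter 2] in the following form. Suppose $\mathscr F$ contains all the functions $f_0\pm h_1\pm\dots\pm h_d$, where the $h_j$ have disjoint supports and $\int h_j^2=\delta\le C/n$. Then $R\ge cd\delta$.

First let $k$ alternate between 0 and 1, and take $u=0$. Perturb a constant $g$ by $d=\lceil n^{1/(2r+1)}\rceil$ smooth bumps of width $1/d$, height $cd^{-r}$ and integral zero. This gives $R\ge cn^{-2r/(2r+1)}$.

Next, for an integer $K\le m/4$, divide the cells into groups of $4K$. On each group place, with either sign, the wave that starts at 0, rises by unit steps to $K$, falls to $-K$ and rises to $-1$. Each wave sums to zero, and every choice of signs produces a walk with steps $\pm1$.

If $\lambda\le1$, take $k$ to be this walk, alternating between 0 and 1 on any leftover cells. Take $u=0$ and $g$ constant, and let
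$$K=\min\{\lceil\lambda^{-1/3}\rceil,\ \lfloor(1-\beta^{-1})/(2\eta)\rfloor\}.$$
For small $\eta_0$ the resulting densities lie in $\mathscr F$, and $\delta\asymp\eta^2K^3/m\le8/n$. Hence $R\ge c\eta^2K^2\ge c\min\{1,(m\eta/n)^{2/3}\}$. If this $K$ exceeds $m/4$, then $(m\eta/n)^{2/3}=m\lambda^{1/3}/n\le8/n$, and the first bound suffices. This proves the lower bound in (2.4).

If $\lambda\ge1$ and $\tau>0$, put $t=\min(\tau,\lambda^{-1/2})$ and $K=\lceil(t^2\lambda)^{-1/3}\rceil$. Let $k$ alternate, and let $u$ be $t\eta$ times the waves, with $u=0$ on leftover cells. Then $|u|\le2\eta$, and the same argument gives $R\ge ct^2\eta^2K^2\ge c(m/n)(t^2\lambda)^{1/3}$. If $K>m/4$, the last quantity is again $O(1/n)$. Thus, for all $\lambda\ge1$ and all $\tau$,
$$R\ge cp/n.\tag{3.3}$$

**STEP 3. Exponential lower bound.** Let $\lambda\ge1$. By (3.3) we may assume $\eta^2Q\ge p/n$, as is eventually true under (2.3). Then $\lambda=O(\log n)$ and $m\ge p/\lambda$, so that
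$$\lambda/m\to0.\tag{3.4}$$

*The prior.* Fix a small $\varepsilon>0$. We first construct $f^0=g^0+\eta k^0$ with three properties:

(a) adding to $g^0$ a constant of modulus at most $2L\eta$ gives a member of $\mathscr G$;

(b) $\beta^{-1}+3L\eta\le f^0\le\beta-3L\eta$ and $|\int f^0-1|\le\eta$;

(c) on a family of *active* blocks, $k^0$ alternates between two adjacent values and $f^0=\beta-O(\eta+m^{-1})$.

The active blocks will have total length at least $w_0-\varepsilon$, and at least $1/(\beta+1)-\varepsilon$ if $m\eta\to\infty$.

For the first length, choose a density $g_*$ from the definition of $w_0$ such that $\{g_*=\beta\}$ has measure exceeding $w_0-\varepsilon/2$. Put $g^0=(1-t)g_*+t$, where now $t=4L\eta/(1-\beta^{-1})$, and let $k^0$ alternate between 0 and 1. Declare active the blocks that meet $\{g_*=\beta\}$.

If $m\eta\to\infty$, take instead $g^0=1$. On the first $2j$ cells let $k^0$ alternate between the two highest levels permitted by (b). Then let it descend monotonically and alternate between the two lowest levels. The descent occupies $O(1/\eta)=o(m)$ cells. Increasing $j$ by 1 changes $\int f^0$ by at most $2\beta/m=o(\eta)$, so some $j$ gives (b). For this choice, $2j/m\to1/(\beta+1)$. Declare active the blocks within the first $2j$ cells.

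Now replace the steps in each active block, independently, by a sequence drawn from the distribution $\chi_L^2$ on $S_0$. This changes $k^0$ by at most $L$, and only at interior cells. Add a constant to $g^0$ to make the integral equal to 1. By (a) and (b), the resulting density is in $\mathscr F$.

*A pair of neighbors.* Let $f,f'$ be two such densities whose sign sequences are neighbors in one active block and agree elsewhere. Then $f'-f=\pm2\eta(1_I-m^{-1})$ for one cell $I$. By (c),
$$n\delta=4z^2\{1+O(\eta+m^{-1})\},\qquad\text{where now }\delta=\int(f'-f)^2/f.$$
Put $H=\int(ff')^{1/2}$ and $\Lambda=\sum_i\log(f'/f)(X_i)$. Write $E^*$ for expectation when the data have density $(ff')^{1/2}/H$. Minimizing over the estimate at each sample point shows that, for weights $a,a'>0$ and any estimator,
$$\begin{aligned}&aE_f\int_I(\hat f-f)^2+a'E_{f'}\int_I(\hat f-f')^2\\&\qquad\ge\frac{4\eta^2}m(1-m^{-1})^2(aa')^{1/2}H^n\,E^*\frac1{2\cosh[\{\Lambda+\log(a'/a)\}/2]}.\end{aligned}\tag{3.5}$$

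Expand in powers of $(f'-f)/f=O(\eta)$, using $\int(f'-f)=0$. We find $H=1-\delta/8+O(\eta\delta)$, so that by (3.4),
$$H^n=\exp\{-z^2/2+O(\eta\lambda)+o(1)\}.$$
Under $E^*$, each summand of $\Lambda$ has mean $O(\eta\delta)$, variance $\delta\{1+O(\eta)\}$ and third absolute moment $O(\eta\delta)$. The function $1/(2\cosh)$ has total variation 1. By the Berry–Esseen theorem, the last expectation in (3.5) therefore changes by $O(\eta/z)$ if $\Lambda$ is replaced by a normal variable with the same mean and variance. That mean is $O(\eta\lambda)$, and that variance is $4z^2\{1+O(\eta+m^{-1})\}$.

Under (2.3), the expectation is consequently asymptotic to $\pi/\{2z(2\pi)^{1/2}\}$, because $\int\{2\cosh(x/2)\}^{-1}dx=\pi$. The right side of (3.5) is then
$$\{2\pi+o(1)\}\,m^{-1}\eta^2Q\,(aa')^{1/2}.\tag{3.6}$$

Without (2.3), take $L=2$, so that $a=a'=\frac12$. If $\eta z\le1$, the normal mean is $O(z)$ and the normal expectation is at least $c/z$. This dominates the Berry–Esseen error when $\eta_0$ is small. If $\eta z>1$, then $E^*|\Lambda|=O(\eta\lambda)$, and Jensen's inequality bounds the expectation below by $\frac12e^{-C\eta\lambda}$. In both cases the right side of (3.5) is at least $cm^{-1}\eta^2Qe^{-C\eta\lambda}$.

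*Summation.* Fix an active block and condition on the signs in all the others. For a given cell, each $s\in S_0$ has at most one neighbor that differs from it at that cell. We may therefore add (3.5) over unordered pairs $\{s,s'\}$ of neighbors, with $a=\chi_L(s)^2$ and $a'=\chi_L(s')^2$, without counting any loss twice. The sum of $(aa')^{1/2}$ is $\rho_L/2$.

Adding over active blocks, and recalling (3.3), gives the lower bound in (2.5). Under (2.3), formula (3.6) gives
$$\liminf R/(\eta^2Q)\ge(w-\varepsilon)\pi\rho_L/(L+1).$$
Letting $\varepsilon\to0$ and $L\to\infty$ proves the lower bound in (2.6).

**STEP 4. Preliminaries for the upper bounds.** The projection estimator on $j$ bins has MISE at most
$$C\{j/n+j^{-2r}+\eta^2(1+m/j)^2\},$$
and the last term is absent if $m$ divides $j$. When $\lambda\le1$, the choice $j=\lceil n^{1/(2r+1)}+m\lambda^{1/3}\rceil$, or else the estimator $\hat f=1$, completes the proof of (2.4).

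When $\lambda\ge1$, a multiple $j$ of $m$ in $[p,p+m]$ gives MISE at most $C(p+m)/n$. Since $m/n=\eta^2/\lambda$, this proves the upper bound in (2.5) if $m\le p$ or $\lambda$ is bounded. We may thus suppose that $m>p$ and that $\lambda$ is large. Both are eventually true under (2.3). Until (3.12), terms $o(\cdot)$ refer to $\lambda\to\infty$ and are uniform in the other parameters and in $f$.

We next record the effect of a small change in $\lambda$. Multiplying it by $1+O\{(\log n)^{-2}\}$ multiplies $Qe^{C\eta\lambda}$ by $1+o(1)$ as $n\to\infty$, provided $\lambda\le(\log n)^{3/2}$. For larger $\lambda$, that quantity is of smaller order than $1/n$ both before and after the change.

In particular, we may work with a Poisson process. Draw a Poisson variable with mean $n-n^{2/3}$, use that many observations, and truncate the estimator to $[0,\beta]$. If the variable exceeds $n$, report $\hat f=1$; this has probability at most $\exp(-cn^{1/3})$. From now on we write $nf$ for the intensity.

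Put $\xi=(\tilde f-E\tilde f)/\eta$, and let $\xi_l$ and $f_l$ be the means of $\xi$ and $f$ on $I_l$. The restrictions of $\xi$ to different cells are independent. Moreover, $\xi_l$ is $\eta/\lambda$ times a centered Poisson variable with variance $\lambda f_l/\eta^2$. Thus $\log Ee^{t\xi_l}\le t^2/(2z^2)+C\eta\lambda$ for $|t|\le2z^2$. Taking $t=\pm xz^2$ gives
$$E\{\xi_l^2\,1(|\xi_l|>x)\}\le C\exp(-x^2z^2/2+C\eta\lambda),\qquad\tfrac34\le x\le2.\tag{3.7}$$

We also need a sharper bound. For a standardized Poisson variable with parameter $\mu$, Cramér's theorem states that either tail beyond $y$ has probability $\bar\Phi(y)\exp[O\{(1+y^3)\mu^{-1/2}\}]$, uniformly in $0\le y\le c\mu^{1/2}$ [Petrov (1975), Chapter VIII]. Since $e^{y^2/2}\bar\Phi(y)$ decreases, it follows that
$$P(\pm\xi_l>x)\le\gamma_l\,e^{C\eta\lambda}\,\bar\Phi(xz),\qquad\tfrac34\le x\le2,\tag{3.8}$$
where $\gamma_l=\exp\{-\frac9{32}\lambda(f_l^{-1}-\beta^{-1})\}\le1$. Call a block *high* if $f>\beta-\lambda^{-2/3}$ somewhere on it. For cells in all other blocks, $\gamma_l=o(1)$.

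**STEP 5. Accuracy of the least squares fit.** Fix a window $W$, and write $\|\cdot\|$ for root mean square on $W$. Put $\kappa^2=p/(n\eta^2)$, so that $1/(\lambda J)\le\kappa^2\le1/\lambda$. Call a nonnegative random variable *negligible* if its expectation is at most $C\kappa^2+o(Q)$.

By adding $\eta$ to $g$ and subtracting 1 from $k$ if necessary, we may assume $k_l\equiv l\pmod2$. Let $D=(g+u)/\eta$. On $W$, the function $g$ is within $Cp^{-r}$ of a polynomial of degree less than $r$, and $u$ varies by at most $C\tau\eta m/p$. As $m>p$, we have $p^3\ge\tau^2\lambda m^3$. Both quantities are therefore at most $C(p/n)^{1/2}$, and some polynomial $P_0$ of degree less than $r$ satisfies $\sup_W|D-P_0|\le C\kappa$. Consequently
$$\tilde f/\eta=P_0+k+\xi+\zeta,\qquad\|\zeta\|\le C\kappa.$$
Put $\Delta=\hat P-P_0$ and $V=\|\xi\|^2$. Comparing the minimizer with $(P_0,k)$ gives
$$\|\Delta+\hat k-k\|\le2V^{1/2}+C\kappa.\tag{3.9}$$

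A polynomial of degree less than $r$ that is close to $2\mathbb Z$ in root mean square is uniformly close to a single even integer. To see this, rescale $W$ to $[0,1]$ and suppose $\|\operatorname{dist}(\Delta_j,2\mathbb Z)\|\to0$. Then $\int e^{i\pi\Delta_j}\to1$. By van der Corput's lemma [Stein (1993), Chapter VIII], this integral tends to 0 when the vector of nonconstant coefficients tends to infinity. Those coefficients are therefore bounded. After subtracting even integers, every subsequence has a further subsequence that converges uniformly. The limit is a polynomial with values in $2\mathbb Z$, and so is constant.

Since $\hat k-k$ is even, (3.9) now provides a constant $V_0>0$ with the following property. If $V\le V_0$ and $\lambda$ is large, then after a shift of $(\hat P,\hat k)$,
$$\theta\equiv\sup_W|\hat P-D|\le\tfrac1{50}.$$
Call $W$ *good* if $V\le V_0$.

The variable $V$ is an average of at least $J$ independent terms, one for each cell. Each has mean at most $C/\lambda$. Each also has second moment at most $C/\lambda^2$, because a centered empirical coefficient has fourth moment $O(n^{-2}+mn^{-3})=O(n^{-2})$. For large $\lambda$, therefore,
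$$E\{(1+V)1(V>V_0)\}\le C\operatorname{var}V\le C\kappa^2.$$
By (3.9) and the bound $|\tilde k-\hat k|\le2$, we always have $\|(\hat f-f)/\eta\|^2\le C(1+V)$. This loss is thus negligible on the event that $W$ is not good.

Suppose $W$ is good. Then $|Z_l-k_l-\xi_l|\le\theta$. Call cell $l$ *noisy* if $|\xi_l|>\frac34$. At a cell that is not noisy, $|Z_l-k_l|<\frac45$, and so $\tilde k_l=\hat k_l=k_l$. At a noisy cell, both $|\hat k_l-k_l|$ and $|\tilde k_l-k_l|$ are at most $6|\xi_l|$.

Let $U$ be the average of $|\xi_l|1(|\xi_l|>\frac34)$ over the cells of $W$. Let $\Pi$ be orthogonal projection onto the polynomials of degree less than $r$ on $W$. The normal equations give $\Delta=\Pi(\xi+\zeta+k-\hat k)$. The kernel of $\Pi$ with respect to normalized Lebesgue measure is bounded, so
$$\theta\le C(\|\Pi\xi\|+\kappa+U).$$
Here $E\|\Pi\xi\|^2\le r\beta/(n\eta^2|W|)\le C\kappa^2$.

Put $\omega=\exp(-9z^2/32+C\eta\lambda)$, with $C$ as in (3.7). Then $EU^2\le C(\omega^2+\omega/J)$. Because $\frac9{16}>\frac12$, a small choice of $\eta_0$ ensures that $\lambda^4\omega^2=o(Q)$ and $\lambda^5\omega=O(1)$. We conclude that
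$$\lambda^4U^2\quad\text{and}\quad\theta^2\,1(W\text{ is good})\quad\text{are negligible.}\tag{3.10}$$

**STEP 6. Risk of the estimator.** On a good window, $\|(\hat f-f)/\eta\|\le\theta+\|\tilde k-k\|$, and only noisy cells contribute to the last term. Three kinds of noisy cell make a negligible contribution to $\|\tilde k-k\|^2$:

(i) Cells with $|\xi_l|>\frac98$ contribute $o(Q)$ in expectation, by (3.7).

(ii) Cells sharing a block with another noisy cell contribute $O(\omega^2)=o(Q)$, by independence.

(iii) If $\theta>\lambda^{-2}$, the other noisy cells contribute at most $CU\le C\lambda^2U\theta\le C(\lambda^4U^2+\theta^2)$. This is negligible by (3.10).

Consider a remaining noisy cell $l$, and let $\sigma$ be the sign of $\xi_l$. Then $y=\sigma(Z_l-k_l)$ is within $\lambda^{-2}$ of $\sigma\xi_l$ and lies in $(0,\frac65)$. All other cells in its block have $\hat k=k$. If $y\le\frac45$ there is no error.

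If $l$ is not interior, the squared error is at most $4\cdot1(y\ge1)$. By (3.8), its expectation is at most $\{8+o(1)\}e^{C\eta\lambda}Q$. The proportion of such cells is at most $2/(L+1)+L/m$.

Suppose $l$ is interior to a block with sign sequence $s$, and $y>\frac45$. The two candidates for $k_l$ are $k_l$ and $k_l+2\sigma$. There is no error unless the second produces a neighbor $s'$ of $s$. In that case the squared error is $h(y)$, where
$$h(y)=4\big[1+a\exp\{2z^2(1-y)\}\big]^{-2},\qquad a=\chi(s)^2/\chi(s')^2.$$
Since $z^2\lambda^{-2}\to0$, we have $h(y)\le\{1+o(1)\}h(\sigma\xi_l)$.

The function $h\{\min(y,2)\}1(y>\frac34)$ is increasing. Integrating by parts and using (3.8), we see that its expectation at $\sigma\xi_l$ is at most $\gamma_le^{C\eta\lambda}Eh(N/z)$, where $N$ is standard normal. The substitution $N=z+t/z$ gives
$$Eh(N/z)\le\frac{e^{-z^2/2}}{z(2\pi)^{1/2}}\int_{-\infty}^\infty\frac{4e^{-t}\,dt}{(1+ae^{-2t})^2}=\{\pi+o(1)\}\,Q\,\frac{\chi(s')}{\chi(s)}.\tag{3.11}$$

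Each neighbor of $s$ arises from exactly one pair $(l,\sigma)$. Define
$$T(f)=\frac\pi m\sum_{B\text{ high}}\frac{(A\chi)(s^B)}{\chi(s^B)},$$
which is bounded. Summing over cells and windows, and using Minkowski's inequality, we obtain
$$\begin{aligned}\Big\{E\int(\hat f-f)^2\Big\}^{1/2}\le{}&\{Cp/n+o(\eta^2Q)\}^{1/2}\\&+\Big[\eta^2Qe^{C\eta\lambda}\Big\{T(f)+\frac{16}{L+1}+\frac{8L}m+o(1)\Big\}\Big]^{1/2}.\end{aligned}\tag{3.12}$$
This completes the proof of (2.5). Under (2.3) it gives, uniformly in $f$,
$$E\int(\hat f-f)^2\le\eta^2Q\Big\{T(f)+\frac{16}{L+1}+o(1)\Big\}.\tag{3.13}$$

Assume (2.3). By (3.4), the oscillation of $f$ on a block is $O(\eta+m^{-1})=o(1/\lambda)$. Thus every high block lies in $\mathscr H(f)$ for large $n$. We claim that
$$\sup_{f\in\mathscr F}|\mathscr H(f)|\le w+o(1).\tag{3.14}$$
When $w=1/(\beta+1)$, this follows from $f\ge\beta^{-1}$ and $\int f=1$. When $m\eta\to0$, the total variation of $\eta k+u$ tends to 0. Any sequence of densities from $\mathscr F$ then has a subsequence converging uniformly to a member of $\mathscr G$ plus a constant. The limit is a density between $\beta^{-1}$ and $\beta$, and so itself belongs to $\mathscr G$. It equals $\beta$ on a set of measure at most $w_0$, which proves (3.14).

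With $\chi=\chi_L$ we now have $T(f)\le\pi w\rho_L/(L+1)+o(1)$. Letting $n\to\infty$ and then $L\to\infty$ in (3.13) completes the proof of (2.6).

**STEP 7. Least favorable priors.** In this step, implied constants do not depend on $L$. Take priors as in the theorem. Let $\nu_n(s)$ be the probability that $x$ lies in a high block with sign sequence $s$. Pass to a subsequence along which $\nu_n\to\nu$. By (3.14), the total mass $\bar\nu$ of $\nu$ is at most $w$.

Use the estimator with $\chi=(\nu+\varepsilon)^{1/2}$, and average (3.13) over the prior. The result is at least the Bayes risk. Since $\nu/\chi\le\chi$, letting $n\to\infty$ and then $\varepsilon\to0$ gives
$$2w(L+1)\le\pi\langle\nu^{1/2},A\nu^{1/2}\rangle+16.$$
By (2.2), it follows that $\bar\nu=w-O(1/L)$. As $L$ is arbitrary, $P\{x\in\mathscr H(f)\}\to w$. It also follows that the unit vector $Y=(\nu/\bar\nu)^{1/2}$ satisfies
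$$\rho_L-\langle Y,AY\rangle=O(1).\tag{3.15}$$

We show that $Y^2$ has nearly the same local statistics as $\Omega^2$. Put $d_j=b(v_j)^*$ for $j\le L/2$, and $d_j=b(v_j)$ for $j>L/2$. All the $d_j$ annihilate $\Omega$. By (3.1) and (3.2), the left side of (3.15) equals $\sum|\mu_j|\,|d_jY|^2$. Only $O(L^{1/2})$ of the $|\mu_j|$ are below $L^{-1/2}$, so $\sum|d_jY|^2=O(L^{1/2})$.

Write $b_i=F_i+G_i^*$, where
$$F_i=\sum_{j>L/2}v_j(i)d_j,\qquad G_i=\sum_{j\le L/2}v_j(i)d_j.$$
These operators have norm at most 1. By orthonormality of the $v_j$,
$$\sum_i\big(|F_iY|^2+|G_iY|^2\big)=O(L^{1/2}).\tag{3.16}$$

Let $\mathscr K'\subseteq\{1,\dots,L\}$ be a translate of $\mathscr K$. Under the distribution $Y^2$, the probability that all signs in $\mathscr K'$ are positive is $\langle Y,\prod_{i\in\mathscr K'}b_i^*b_i\,Y\rangle$. Expand the product in the $F_i$, the $G_i$ and their adjoints, and use (3.1) to move all adjoints to the left. The result is a scalar plus a bounded number of products with bounded coefficients. Each product ends in some $F_i$ or $G_i$, or begins with the adjoint of one. The probability therefore differs from the scalar by
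$$O\Big\{\sum_{i\in\mathscr K'}(|F_iY|+|G_iY|)\Big\}.$$
By (3.16) and the Cauchy–Schwarz inequality, the average of this error over translates is $O(L^{-1/4})$.

The scalar is the value obtained with $\Omega$ in place of $Y$. By the Cauchy–Binet formula, it is the determinant, indexed by $i,i'\in\mathscr K'$, of
$$\sum_{j\le L/2}v_j(i)v_j(i')=\frac1{L+1}\sum_{j\le L/2}\Big\{\cos\frac{\pi j(i-i')}{L+1}-\cos\frac{\pi j(i+i')}{L+1}\Big\}.$$
The first part is a Riemann sum for the kernel in (2.7). The second is $O(L^{-1/2})$ unless $i$ is within $L^{1/2}$ of an end of the block.

Given that $x$ lies in a high block, the position of its cell in the block is uniform and independent of the signs. In the limit, conditioning on this event rather than on $x\in\mathscr H(f)$ changes probabilities by $O(1/L)$. Hence every subsequential limit of the left side of (2.7) is within $O(L^{-1/4})$ of the right side. Letting $L\to\infty$ proves (2.7).

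**STEP 8. Completion.** It remains to dispense with knowledge of $m$, $\eta$ and $\tau$, which we do by the usual hold-out method. Set aside $n_2=\lceil n/(\log n)^2\rceil$ observations. From the others compute the following candidates, each truncated to $[0,\beta]$:

(i) the constant 1, and the projection estimators on $j\le3n$ bins;

(ii) the estimators of Section 2.3 with $\chi=\chi_L$, for all admissible $m,J,L\le n$ and all jump sizes in $n^{-3}\mathbb Z\cap(0,1]$.

The number of candidates is polynomial in $n$.

Those of type (ii) are needed only when $\lambda\ge1$, and then $m\le n$ and $\eta\ge n^{-1/2}$. Round $\eta$ down to the grid, obtaining $\eta'$, and absorb $(\eta-\eta')k$ into $u$. This increases $\tau$ by at most $n^{-2}$, and $p$ by at most a constant factor. Steps 5 and 6 up to (3.13) used neither $u_1=0$ nor $\tau\le\frac12$, and (3.14) concerns $f$ itself. The rounding and the smaller sample multiply $\lambda$ by $1+O\{(\log n)^{-2}\}$, which is harmless by Step 4. Thus the list contains estimators attaining each upper bound.

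Select the candidate $\hat f_j$ that minimizes $\int\hat f_j^2-2n_2^{-1}\sum\hat f_j(X_i)$, the sum being over the reserved data. Conditionally on the candidates, $(\hat f_j-f)(X_i)$ is bounded by $\beta$ and has variance at most $\beta\int(\hat f_j-f)^2$. Bernstein's inequality and a union bound therefore show that the selected estimator satisfies
$$E\int(\hat f-f)^2\le\frac{1+\varepsilon}{1-\varepsilon}\min_jE\int(\hat f_j-f)^2+\frac{C\log n}{\varepsilon n_2},\qquad0<\varepsilon\le\tfrac12.$$
With $\varepsilon=1/\log n$, the last term is $O\{(\log n)^4/n\}=o(p/n)$. This proves the remaining assertion. □
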